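\documentclass[preprint,10pt]{elsarticle}

\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the semicircle law for matrices with independent,
weakly correlated diagonals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of L\"owe's theorem on symmetric random matrices whose
diagonals are independent stationary processes. The entries are centered, with
variance one and uniformly bounded sixth moments. If the correlations along the
diagonals tend to $0$ uniformly over the diagonals, or just in an averaged
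sense, the empirical spectral distribution converges to the semicircle law,
almost surely and in expectation. If they have a common positive lower bound,
it does not. The proof of convergence uses one resolvent expansion and no
enumeration of paths or partitions. An example shows that decay on each
diagonal separately is not sufficient.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Symmetric random matrices with independent diagonals include two classical
ensembles. For Wigner matrices the empirical spectral distribution (ESD)
converges to the semicircle law \cite{Wigner}, while for Toeplitz matrices it
has a different limit \cite{BDJ,HM}. Friesen and L\"owe obtained the semicircle
law when the correlations along the diagonals are summable \cite{FLa}, and
described a transition between the two limits \cite{FLb}. L\"owe \cite{Loewe}
then showed, for ergodic diagonals with bounded moments of all orders, that the
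correlations may decay arbitrarily slowly, and that correlations of one sign
which stay away from $0$ rule out the semicircle law. His proof takes the decay
to be uniform over the diagonals. We will see that some such uniformity is
necessary.

The proof in \cite{Loewe}, like the one in \cite{FLa}, computes all moments of
the ESD. Closed paths are sorted by partitions, the orientation of their steps
is fixed by a lemma from \cite{BDJ}, crossing pair partitions are reduced and
estimated, and non-crossing ones are counted. Almost sure convergence requires
a further case analysis for quadruples of paths. Under uniform decay, convergence in
expectation can also be derived from a much more general theory. One first
compares the matrix with a Gaussian one, following Brailovskaya and van Handel
\cite{BvH} (see Tropp \cite{Tropp} for a more elementary treatment), and then
compares the Gaussian matrix with a model from free probability, following
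Bandeira, Boedihardjo and van Handel \cite{BBvH}.

The proof in this note needs neither the combinatorics nor a comparison model.
We expand the resolvent $G$ to first order in a single diagonal. This expansion
yields a quadratic equation for $G$ in the mean, and also the bound
$\Var(\tr BG)\le C\sum_{i,j}|B_{ij}|^2$ for every deterministic matrix $B$.
Taking the covariances of the entries as the coefficients $B_{ij}$ closes the
equation, which replaces the analysis of partitions. Taking $B=I/n$ leads to
almost sure convergence, which replaces the analysis of quadruples. Only six
moments are used, and ergodicity is not needed.

The ingredients have well-known sources. Closing a matrix-valued equation for
the resolvent by a variance bound is the strategy of Haagerup and
Thorbj{\o}rnsen \cite{HT} for Gaussian matrices. The equation is the matrix
Dyson equation, studied for correlated entries in \cite{AEK}. Exchanging a
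summand with an independent copy goes back to Stein \cite{Stein} and is applied
to resolvents in \cite{Tropp}. The principle that a small covariance matrix
forces semicircular behavior is developed in \cite{BBvH}. For the negative
statement we keep the idea, used in \cite{Loewe}, of testing the fourth moment.

Section 2 contains the model and the theorem. Section 3 gives the proof and ends
with the example on uniformity.

\section{Main Results}

Let $a(p,q)=a(q,p)$, $p,q\in\mathbb N$, be real random variables with
\begin{equation}\label{moment}
\E\, a(p,q)=0,\qquad \E\, a(p,q)^2=1,\qquad
K:=\sup_{p,q}\E\, a(p,q)^6<\infty .
\end{equation}
Suppose that the diagonals $Z^{(r)}=(a(p,p+r))_{p\ge1}$, $r\ge0$, are
independent of each other and that each is stationary. We denote their
correlations, and the mean square of these, by
\[
c_r(t):=\E\big[Z^{(r)}_1Z^{(r)}_{1+t}\big],\qquad
\kappa_n:=\frac1{n^2}\sum_{r,t=0}^{n-1}c_r(t)^2 .
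\]
Let $X_n=n^{-1/2}(a(p,q))_{1\le p,q\le n}$. Its ESD $\mu_n$ puts mass $1/n$ at
each eigenvalue. The semicircle law $\mu$ has density
$\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$, and $\Rightarrow$ denotes weak
convergence.

\begin{theorem}\label{main}
Suppose that \eqref{moment} holds and that the diagonals are independent and
stationary.
\begin{enumerate}
\item[(i)] If $\sup_r|c_r(t)|\to0$ as $t\to\infty$, or more generally if
$\kappa_n\to0$, then $\E\mu_n\Rightarrow\mu$, and $\mu_n\Rightarrow\mu$ almost
surely.
\item[(ii)] Let $\delta>0$. Suppose that $c_r(t)\ge\delta$ for all $r,t$, or
more generally that all $c_r(t)$ are nonnegative and $c_r(t)\ge\delta$ for
$t\le 2r$. Then $\E\mu_n$ does not converge to $\mu$, and
$\mathbb P(\mu_n\Rightarrow\mu)=0$.
\end{enumerate}
\end{theorem}

Let us compare this with \cite[Theorem 2.1]{Loewe}. There the decay is required
``for all $r$'', and the proof uses it in the form that the supremum over $r$
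tends to $0$. This is covered by (i).\footnote{The supremum in \cite{Loewe} is
written without absolute values. That also implies $\kappa_n\to0$, because
$\E(Z^{(r)}_1+\dots+Z^{(r)}_{2n})^2\ge0$ gives
$\sum_{t<n}c_r(t)^-\le2\sum_{t<2n}c_r(t)^+$.} If the hypothesis is read as
decay for each fixed $r$ only, the statement is false, by Example \ref{ex}.
Correlations of one sign that are bounded away from $0$ are covered by (ii).
Indeed, the sign must be positive, as otherwise long sums along a diagonal
would have negative variance. Dropping ergodicity matters here, since the
correlations of an ergodic diagonal have Ces\`aro limit $0$.

\section{Proof of Theorem \ref{main}}

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $K$. For a
random or deterministic $n\times n$ matrix $Y$ put
\[
|Y|^2:=\sum_{i,j}|Y_{ij}|^2,\qquad
\|Y\|_\alpha:=\Big(\frac1n\,\E\tr\,(Y^*Y)^{\alpha/2}\Big)^{1/\alpha}
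\quad(1\le\alpha<\infty),
\]
and let $\|Y\|_\infty$ be the essential supremum of the operator norm. The
norms $\|Y\|_\alpha$ increase with $\alpha$ and dominate $|\frac1n\E\tr Y|$.
Also, $\E|Y|^2=n\|Y\|_2^2$ and $\|\E Y\|_2\le\|Y\|_2$. Besides Cauchy's
interlacing theorem we use three textbook facts.
\begin{itemize}
\item \emph{H\"older's inequality} \cite[Chapter IV]{Bhatia}:
$\|YW\|_\alpha\le\|Y\|_\beta\|W\|_\gamma$ if
$\frac1\alpha=\frac1\beta+\frac1\gamma$.
\item \emph{The Efron--Stein inequality} \cite[Theorem 3.1]{BLM}: if $f$ and
$f_0,\dots,f_{n-1}$ are square integrable functions of independent variables
$\xi_0,\dots,\xi_{n-1}$, and $f_r$ does not depend on $\xi_r$, then
$\Var f:=\E|f-\E f|^2\le\sum_r\E|f-f_r|^2$.
\item \emph{Stieltjes transforms} \cite[Section 2.4]{AGZ}: for $\im z>0$, the
number $m=m(z):=\int(x-z)^{-1}d\mu(x)$ satisfies $\im m>0$ and $1+(z+m)m=0$.
Probability measures $\nu_n$ converge weakly to $\mu$ if and only if
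$\int(x-z)^{-1}d\nu_n(x)\to m(z)$ for all such $z$. By Vitali's theorem it
suffices to take $z$ in $D:=\{z\in\mathbb Q+i\mathbb Q:\im z\ge2\}$.
\end{itemize}

We start with the expansion. Write $X=X_n=\sum_{r=0}^{n-1}A_r$, where $A_r$
keeps the entries $X_{ij}$ with $|i-j|=r$ and is zero elsewhere. The $A_r$ are
independent and centered. For $r\ge1$, $A_r$ is the sum of its upper and lower
triangular parts. The nonzero singular values of these parts, and of $A_0$
itself when $r=0$, are of the form $|a(p,p+r)|/\sqrt n$. Hence
\begin{equation}\label{small}
\|A_r\|_6\le 2K^{1/6}n^{-1/2}.
\end{equation}
Let $X'=\sum_rA_r'$ be an independent copy of $X$. Fix $z\in D$ and set
\[
G:=(X-z)^{-1},\qquad G_r:=(X-A_r-z)^{-1},\qquad H_r:=(X-A_r+A_r'-z)^{-1}.
\]
All three have operator norm at most $\frac12$. The matrix $G_r$ is independent
of $A_r$, and exchanging $A_r$ with $A_r'$ shows that
\begin{equation}\label{swap}
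(H_r,A_r)\ \text{ has the same law as }\ (G,A_r').
\end{equation}
The resolvent identities $G_r-G=G_rA_rG$ and $G_r-H_r=G_rA_r'H_r$, together
with \eqref{small}, show that $G$, $G_r$ and $H_r$ are within $Cn^{-1/2}$ of
each other in $\|\cdot\|_6$. The first identity and H\"older's inequality then
give
\begin{equation}\label{expansion}
G=G_r-H_rA_rH_r+R_r,\qquad \|R_r\|_3\le C/n,
\end{equation}
where $R_r:=(H_r-G_r)A_rH_r+G_rA_r(H_r-G)$. The next two lemmas follow from
\eqref{swap} and \eqref{expansion}, and they hold for arbitrary correlations.

\begin{lemma}\label{variance}
For every deterministic matrix $B$ we have $\Var(\tr BG)\le C|B|^2$.
\end{lemma}

\begin{proof}
Put $W:=GBG$. The Efron--Stein inequality with $f_r=\tr BG_r$, followed by
\eqref{expansion} and \eqref{swap}, gives
\[
\Var(\tr BG)\le2\sum_r\E|\tr WA_r'|^2+2\sum_r\E|\tr BR_r|^2 .
\]
The matrix $A_r'$ is independent of $W$, vanishes unless $|i-j|=r$, and has
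$\E|A_r'|^2\le2$. So by Cauchy--Schwarz the first sum is at most
\[
\sum_r2\,\E\sum_{|i-j|=r}|W_{ij}|^2=2\,\E|W|^2\le|B|^2 .
\]
The second sum is at most $\sum_r|B|^2\,n\|R_r\|_2^2\le C|B|^2$.
\end{proof}

\begin{lemma}\label{mean}
We have $\|\E G-mI\|_2\le C\sqrt{\kappa_n}$.
\end{lemma}

\begin{proof}
Note that $\kappa_n\ge1/n$, since $c_r(0)=1$. Let $M:=\E G$, and let $S$ be the
deterministic linear map $B\mapsto\E[XBX]=\sum_r\E[A_rBA_r]$. In coordinates,
\[
S(B)_{ij}=\sum_{k,l}S_{ij,kl}B_{kl},\qquad S_{ij,kl}:=\E[X_{ik}X_{lj}].
\]
The coefficients $S_{ij,kl}$ form a real symmetric $n^2\times n^2$ matrix. They
have modulus at most $1/n$ and vanish unless $|i-k|=|l-j|$. It follows that
\begin{equation}\label{S}
\|S(B)\|_2\le2\|B\|_2,\qquad \|S(I)-I\|_2\le n^{-1/2},\qquad
\sum_{i,j,k,l}S_{ij,kl}^2\le8n\kappa_n .
\end{equation}
For the first bound, given $i,j,k$ there are at most two admissible $l$, so the
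absolute row sums are at most $2$. For the second, $S(I)_{ii}=1$, while for
$i\ne j$ only $k=l=(i+j)/2$ can contribute to $S(I)_{ij}$. For the third, fix
$r$ and $t$. There are at most $2n$ positions $(i,k)$ with $|i-k|=r$. For each,
at most four positions $(l,j)$ carry a variable of $Z^{(r)}$ at lag $t$ from
$a(i,k)$, and for these $S_{ij,kl}=c_r(t)/n$.

Now multiply \eqref{expansion} by $A_r$, take expectations and sum over $r$.
Since $XG=I+zG$ and $\E[A_rG_r]=0$, we obtain from \eqref{swap} that
\[
I+zM=-\sum_r\E[A_r'GA_r'G]+\sum_r\E[A_rR_r]=-\E[S(G)G]+\sum_r\E[A_rR_r].
\]
Here $\|A_rR_r\|_2\le\|A_r\|_6\|R_r\|_3\le Cn^{-3/2}$. Each entry of $S(G)$ has
the form $\tr BG$, so Lemma \ref{variance} and \eqref{S} give
\[
\|S(G)-S(M)\|_2^2=\frac1n\sum_{i,j}\Var\big(S(G)_{ij}\big)
\le\frac Cn\sum_{i,j,k,l}S_{ij,kl}^2\le C\kappa_n .
\]
We may therefore replace $\E[S(G)G]$ by $S(M)M$, and get
\begin{equation}\label{dyson}
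\|I+zM+S(M)M\|_2\le C\sqrt{\kappa_n}.
\end{equation}
With $\Delta:=M-mI$, the equation $1+(z+m)m=0$ gives
\[
I+zM+S(M)M=(z+m)\Delta+S(\Delta)M+m\,(S(I)-I)M .
\]
We have $|z+m|\ge2$, $|m|\le\frac12$ and $\|M\|_\infty\le\frac12$. Thus
\eqref{S} and \eqref{dyson} imply
$2\|\Delta\|_2\le\|\Delta\|_2+C\sqrt{\kappa_n}$.
\end{proof}

The Stieltjes transform of $\mu_n$ is $g_n(z):=\frac1n\tr G$, and Lemma
\ref{mean} gives $|\E g_n(z)-m(z)|\le C\sqrt{\kappa_n}$ for $z\in D$. This
proves the convergence in expectation in (i).

\medskip
We turn to almost sure convergence. Lemma \ref{variance} with $B=I/n$ gives
$\Var g_n(z)\le C/n$, which is summable along the squares. By the
Borel--Cantelli lemma, whatever the correlations are, almost surely
\begin{equation}\label{squares}
g_{j^2}(z)-\E g_{j^2}(z)\to0\quad\text{as $j\to\infty$, for all }z\in D.
\end{equation}
Under the assumption of (i) it follows that $\mu_{j^2}\Rightarrow\mu$ almost
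surely. If $F_n$ denotes the distribution function of $\mu_n$, this means that
$F_{j^2}$ converges uniformly to the continuous distribution function of $\mu$.
For general $n$ let $N:=\lfloor\sqrt n\rfloor^2$. Since $\sqrt{N/n}\,X_N$ is a
principal submatrix of $X_n$, interlacing gives
\[
\big|nF_n(x)-NF_N\big(x\sqrt{n/N}\big)\big|\le n-N,\qquad x\in\mathbb R .
\]
Dividing by $n$ and using $N/n\to1$ completes the proof of (i).

\medskip
It remains to prove (ii). For $k=4$ and $k=6$ write
\[
\frac1n\E\tr X^k=\sum_{r_1,\dots,r_k}\frac1n\E\tr(A_{r_1}\cdots A_{r_k}).
\]
Each term is $O(n^{-k/2})$ by \eqref{small}, and it vanishes if some index
occurs exactly once. For $k=6$ only $O(n^3)$ terms remain, so the sixth moments
of $\E\mu_n$ are bounded. For $k=4$ the remaining patterns are $rrss$, $rssr$
and $rsrs$. If $r\ne s$ we may replace $A_s$ by $A_s'$. The terms with $r=s$
contribute $O(1/n)$, with or without this replacement. Hence
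\begin{align*}
\frac1n\E\tr X^4&=\frac1n\E\tr\big(XXX'X'+XX'X'X+XX'XX'\big)+O(1/n)\\
&=\frac2n\,|\E X^2|^2
+\frac1n\sum_{i,j,k,l}\E[X_{ij}X_{kl}]\,\E[X_{jk}X_{li}]+O(1/n).
\end{align*}
The first term is at least $2$, because $\E X^2$ has diagonal entries $1$. All
summands of the second term are nonnegative. Put $h:=\lfloor n/5\rfloor$ and
keep only the $h^3$ summands with
\[
(i,j,k,l)=(p,\ p+r,\ p+r+s,\ p+s),\qquad 1\le p\le h,\quad h<r,s\le2h .
\]
Each equals $c_r(s)c_s(r)/n^2$, which is at least $\delta^2/n^2$. Therefore
\[
\liminf_{n\to\infty}\frac1n\E\tr X^4\ge2+\frac{\delta^2}{125}>2=\int x^4\,d\mu .
\]
As the sixth moments are bounded, weak convergence to $\mu$ would force the
fourth moments to converge to $2$. So no subsequence of $\E\mu_n$ converges to
$\mu$. If $\mu_n\Rightarrow\mu$ had positive probability, \eqref{squares} would
give $\E g_{j^2}\to m$ on $D$, that is, $\E\mu_{j^2}\Rightarrow\mu$, which we
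have just excluded. \qed

\begin{example}\label{ex}
Let the $Z^{(r)}$ be independent, centered, stationary Gaussian Markov chains
with $c_r(t)=e^{-t/(r+1)}$. All entries are standard normal. Each diagonal is
strongly mixing, hence ergodic, and its correlations decay exponentially. However,
all correlations are positive and $c_r(t)\ge e^{-2}$ for $t\le2r$, so by Theorem
\ref{main}(ii) the ESD does not converge to $\mu$. Thus the hypothesis of (i)
cannot be replaced by $c_r(t)\to0$ for each fixed $r$.
\end{example}

\end{document}
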